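\documentclass{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Dual certificates on graphs via the backward heat operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bodmann and May proved that, under an inequality relating time, sparsity and separation, signs prescribed on a set of vertices of a graph can be interpolated by heat kernels centered there, with modulus less than one at all other vertices. We give a short, self-contained proof that needs no decay estimate for the heat kernel. Their inequality forces the product of the time and the maximum valency to be less than $1/3$. A contraction argument produces the interpolant on every nonempty set of vertices whenever this product is less than $\log 2$, and this constant is optimal. We also obtain smaller error bounds for noisy recovery, with a common or a spatially dependent time parameter.
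\end{abstract}

\maketitle

\section{Introduction}

Sparse deconvolution asks for the positions and amplitudes of a few point sources, given a blurred and noisy image of them. In superresolution \cite{CFG,Tang}, the success of $\ell^1$-minimization is proved by constructing a function that interpolates the signs of the sources and has smaller modulus everywhere else. On a graph, a natural blur is the heat semigroup. Pena, Bresson and Vandergheynst \cite{Pena} studied this model numerically, and Bodmann and May \cite{BM} proved guarantees in terms of the diffusion time, the number of sources and their separation; see also \cite{May}. The purpose of this paper is to simplify the proof of their main result, \cite[Theorem~12]{BM}.

In this model an unknown function $g$ on the vertex set $V$ has support $S=\{v_1,\dots,v_J\}$, and the data are
$$
 f=e^{t\Delta}g+\omega,\qquad \|\omega\|_2\le\epsilon ,
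$$
where $\Delta$ is the graph Laplacian and $t\ge0$.

\begin{definition}
A function $\hat g$ is \emph{feasible} if $\|e^{t\Delta}\hat g-f\|_2\le\epsilon$. It \emph{solves} (LP) if it is feasible and has the least $\ell^1$-norm among feasible functions.
\end{definition}

\begin{definition}\label{def:cert}
Let $S\subset V$ be nonempty and $\sigma:S\to\{\pm1\}$. A \emph{dual certificate} for $(S,\sigma)$ at time $t$ is a function $h=e^{t\Delta}a$, with $a$ vanishing outside $S$, such that $h=\sigma$ on $S$ and $|h|<1$ on $V\setminus S$.
\end{definition}

The condition on the support of $a$ is what gives the existence question its content, because $e^{t\Delta}$ is invertible. Bodmann and May note that certificates exist for small $t$ by continuity, and their theorem provides an explicit sufficient condition. To prove it, they solve for $a$ by inverting the heat kernel matrix on $S\times S$. They bound its diagonal entries by Jensen's inequality, its other entries by a heat kernel estimate of Folz \cite{Folz} that builds on Davies \cite{Davies}, and its inverse by Varah's inequality \cite{Varah}. They then estimate $h$ outside $S$ by distinguishing near and distant sources.

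We take $h$ as the unknown instead. The two linear conditions in Definition~\ref{def:cert} then form a Dirichlet problem for the backward heat operator,
\begin{equation}\label{eq:dirichlet}
 h=\sigma\ \text{ on } S,\qquad e^{-t\Delta}h=0\ \text{ on } V\setminus S .
\end{equation}
Let $\kappa$ be the maximum valency. If $t\kappa<\log2$, the exponential series shows that a multiple of $e^{-t\Delta}$ is at distance less than one from the identity on $\ell^\infty(V)$. This one estimate yields both a solution of \eqref{eq:dirichlet} and the bound $|h|<1$ outside $S$. A scalar computation shows that the hypothesis of Bodmann and May implies $t\kappa<1/3$, so their theorem follows in full. In particular, its assumptions on the size and the separation of $S$ can be dropped.

The tools are classical. Shifting a generator by its largest jump rate is the uniformization device for Markov chains \cite{Jensen}, and our fixed point argument is the usual maximum principle for a diagonally dominant system. Diagonal dominance of an \emph{inverse} Gram matrix has been used in $\ell^1$-minimization by Meinshausen, Rocha and Yu \cite{MRY} and by Duan et al.\ \cite{Duan}, and it is closely related to the boundary lemma of Tibshirani and Taylor \cite{TT}. Kernels whose interpolants do not exceed the data in supremum norm are studied in \cite{SZH}. Our contribution is to show that this elementary mechanism covers the entire range of \cite[Theorem~12]{BM}, and to find its optimal time constant for heat kernels.

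Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:noiseless} contains the proof, followed by an example showing that $\log 2$ cannot be increased. Sections~\ref{sec:noise} and~\ref{sec:general} treat noise and spatially dependent times.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{BM}, with a finite connected graph $(V,E)$ on $N\ge2$ vertices.

\begin{definition}
An \emph{edge weight} is a symmetric function $b:V\times V\to[0,\infty)$ that is positive exactly on pairs of adjacent vertices. The \emph{valency}, the \emph{maximum valency} and the \emph{Laplacian} are given by
$$
 \operatorname{val}(x)=\sum_{y}b(x,y),\qquad
 \kappa=\max_{x}\operatorname{val}(x),\qquad
 (\Delta u)(x)=\sum_y b(x,y)\bigl(u(y)-u(x)\bigr).
$$
\end{definition}

This is the normalization used in the proofs of \cite{BM}. If each edge is counted only once in the quadratic form of \cite[Definition~5]{BM}, then $\Delta$ is halved. This amounts to replacing $t$ by $t/2$, so Theorem~\ref{thm:main} below covers that reading too.

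\begin{definition}
A metric $d$ on $V$ is \emph{compatible} with $b$ if $\sum_y b(x,y)\,d(x,y)^2\le1$ for every $x\in V$. We put $\zeta=\min_{x\ne y}d(x,y)$.
\end{definition}

Compatibility at a vertex of maximum valency gives
\begin{equation}\label{eq:kz}
 \kappa\zeta^2\le1 .
\end{equation}
This is all we use about the metric.

We write $\delta_x$ and $\chi_Q$ for the indicator functions of a vertex $x$ and a set $Q$. The operator norm on $\ell^2(V)$ is $\|\cdot\|$. The operator norm on $\ell^\infty(V)$, which is the largest absolute row sum, is $\|\cdot\|_{\infty,\infty}$. The matrix $B=\Delta+\kappa I$ has nonnegative entries and all of its row sums equal $\kappa$, so
\begin{equation}\label{eq:B}
 \|B\|_{\infty,\infty}=\kappa .
\end{equation}

\section{Dual Certificates in the Noiseless Case}\label{sec:noiseless}

We first solve the Dirichlet problem \eqref{eq:dirichlet}.

\begin{proposition}\label{prop:cert}
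If $0\le t\kappa<\log2$, then for every nonempty $S\subset V$ and every $\sigma:S\to\{\pm1\}$ there is a dual certificate $h$ at time $t$. It satisfies $|h|\le e^{t\kappa}-1$ on $V\setminus S$.
\end{proposition}

\begin{proof}
Put $R=I-e^{-tB}$. By \eqref{eq:B} and the exponential series,
$$
 \|R\|_{\infty,\infty}\le\sum_{k\ge1}\frac{(t\kappa)^k}{k!}=e^{t\kappa}-1=:q<1 .
$$
Extend $\sigma$ by zero. The map $u\mapsto\sigma+\chi_{V\setminus S}\,Ru$ is a contraction of $\ell^\infty(V)$, and its fixed point $h$ satisfies
$$
 h=\sigma\ \text{ on }S,\qquad h=Rh\ \text{ on }V\setminus S .
$$
For $x\notin S$ we get $|h(x)|\le q\|h\|_\infty<\|h\|_\infty$. Hence $|h|$ attains its maximum on $S$, so $\|h\|_\infty=1$ and $|h|\le q$ outside $S$. Finally, $a=e^{-t\Delta}h=e^{t\kappa}(h-Rh)$ vanishes outside $S$.
\end{proof}

We can now prove the theorem of Bodmann and May.

\begin{theorem}[{\cite[Theorem~12]{BM}}]\label{thm:main}
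Let $(V,E,b)$ be a finite connected weighted graph with a compatible metric $d$, and let $N$, $\kappa$ and $\zeta$ be as above. Let $S=\{v_1,\dots,v_J\}$ consist of $J\ge1$ vertices at mutual distances at least $D>0$. Suppose that $0\le t\le T$ and
\begin{equation}\label{eq:hyp}
 (J-1)\Bigl(\frac{4eT}{D}\Bigr)^{D/4}\Bigl(1+\Bigl(\frac{eT}{D}\Bigr)^{D/4}\Bigr)
 <\frac1N+\frac{N-1}{N}\,e^{-T\kappa N/(N-1)}-\Bigl(\frac{2eT}{\zeta}\Bigr)^{\zeta/2}.
\end{equation}
Then for all signs $\epsilon_1,\dots,\epsilon_J\in\{\pm1\}$ there is a function $h=\sum_{j=1}^J a_j\,e^{t\Delta}\delta_{v_j}$ such that
\begin{enumerate}[label=(\roman*)]
 \item $\|h\|_\infty=1$,
 \item $h(v_j)=\epsilon_j$ for $1\le j\le J$,
 \item $|h(x)|<1$ for $x\in V\setminus S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cert}, and since $1/3<\log2$, it suffices to show that
\begin{equation}\label{eq:third}
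 T\kappa<1/3 .
\end{equation}
Suppose that $T\kappa\ge1/3$. Then $\zeta^2/T\le3$ by \eqref{eq:kz}. The inequalities $e^u\ge1+u$, $\log u\le u/e$ and $e^2>6$ give
$$
 \Bigl(\frac{2eT}{\zeta}\Bigr)^{\zeta/2}
 \ge1-\frac\zeta2\log\frac{\zeta}{2eT}
 \ge1-\frac{\zeta^2}{4e^2T}
 \ge1-\frac{3}{4e^2}>\frac78 .
$$
Also, $e^{-T\kappa N/(N-1)}\le e^{-1/3}\le3/4$ and $N\ge2$, so
$$
 \frac1N+\frac{N-1}{N}\,e^{-T\kappa N/(N-1)}\le\frac34+\frac1{4N}\le\frac78 .
$$
Thus the right side of \eqref{eq:hyp} is negative. Its left side is nonnegative, which is a contradiction.
\end{proof}

The proof of the main theorem is now complete, and the rest of the paper is supplementary. We next check that the time range in Proposition~\ref{prop:cert} is the right one.

\begin{proposition}
For each $t>\log2$ there are a connected weighted graph with $\kappa=1$ and a pair $(S,\sigma)$ that has no dual certificate at time $t$.
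\end{proposition}

\begin{proof}
Give each edge of the cube $V=\{0,1\}^n$ the weight $1/n$. Then $\kappa=1$ and $B=\frac1n\sum_{i=1}^nF_i$, where $F_i$ flips the $i$-th coordinate. The $F_i$ are commuting involutions, so
$$
 e^{-tB}=\prod_{i=1}^n(cI-sF_i),\qquad c=\cosh(t/n),\quad s=\sinh(t/n).
$$
Let $S=V\setminus\{0\}$ and $\sigma(y)=-(-1)^{|y|}$, where $|y|$ counts the ones in $y$. A dual certificate $h$ would satisfy \eqref{eq:dirichlet}, and hence
$$
 0=(e^{-tB}h)(0)=c^nh(0)-\sum_{y\ne0}s^{|y|}c^{n-|y|}=c^nh(0)-(e^t-c^n).
$$
Therefore $h(0)=e^t\cosh(t/n)^{-n}-1$. As $n\to\infty$ this tends to $e^t-1>1$, so no certificate exists for large $n$.
\end{proof}

\section{Recovery from Noisy Data}\label{sec:noise}

The time bound \eqref{eq:third} also controls the effect of noise, with no need for a certificate.

\begin{theorem}\label{thm:noise}
Let $f=e^{t\Delta}g+\omega$ with $g\in\ell^2(V)$, $t\ge 0$ and $\|\omega\|_2\le\epsilon$. Every feasible $\hat g$, and in particular every solution of \textup{(LP)}, satisfies
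$$
 \|\hat g-g\|_2\le2e^{2t\kappa}\epsilon .
$$
Under the assumptions of Theorem~\ref{thm:main}, $\|\hat g-g\|_2\le4\epsilon$.
\end{theorem}

\begin{proof}
By \eqref{eq:B}, the eigenvalues of the symmetric matrix $\Delta=B-\kappa I$ lie in $[-2\kappa,0]$, so $\|e^{-t\Delta}\|\le e^{2t\kappa}$. Since $g$ and $\hat g$ are both feasible, $\|e^{t\Delta}(\hat g-g)\|_2\le2\epsilon$. This proves the first bound. The second follows from \eqref{eq:third} and $e^{2/3}<2$.
\end{proof}

For comparison, the bound in \cite[Theorem~16]{BM} is
$$
 2\epsilon\lambda^{-1}\Bigl(1+\frac{\sqrt J\,(1+\lambda^{-1})}{1-\xi}\Bigr),
$$
where $\lambda\in(0,1]$ is the least eigenvalue of the heat kernel matrix on $S\times S$, and $\xi\in[0,1)$ bounds the certificate outside $S$. This expression is at least $(2+4\sqrt J)\epsilon\ge6\epsilon$, so Theorem~\ref{thm:noise} improves on it.

\section{Recovery with Spatially Dependent Times}\label{sec:general}

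Lastly, let each vertex $y$ have its own known time $t_y\in[0,T]$, and define the operator $A$ by $A\delta_y=e^{t_y\Delta}\delta_y$. The program (LP$'$) of \cite{BM} is (LP) with $A$ in place of $e^{t\Delta}$. The exponential series again suffices.

\begin{theorem}\label{thm:general}
Suppose that $T\|\Delta\|<\log2$, and let $f=Ag+\omega$ with $\|\omega\|_2\le\epsilon$. Every $\hat g$ with $\|A\hat g-f\|_2\le\epsilon$, and in particular every solution of \textup{(LP$'$)}, satisfies
$$
 \|\hat g-g\|_2\le\frac{2\epsilon}{2-e^{T\|\Delta\|}} .
$$
\end{theorem}

\begin{proof}
Let $\Theta$ be the diagonal matrix with entries $t_y$. Then $A=\sum_{k\ge0}\Delta^k\Theta^k/k!$, as one sees by applying both sides to each $\delta_y$. Hence $\|A-I\|\le e^{T\|\Delta\|}-1$, and
\[
 \bigl(2-e^{T\|\Delta\|}\bigr)\|\hat g-g\|_2\le\|A(\hat g-g)\|_2\le2\epsilon .\qedhere
\]
\end{proof}

The final theorem of \cite{BM} assumes, among other conditions, that $e^{T\|\Delta\|}-1\le1/(4\sqrt J)$, and it gives an error bound $C\epsilon$ with a constant $C\ge12$. Under that assumption alone, Theorem~\ref{thm:general} gives $\|\hat g-g\|_2\le8\epsilon/3$.

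\begin{thebibliography}{99}

\bibitem{BM} B.~G. Bodmann and J.~J. May, \emph{Deconvolution on graphs via linear programming}, arXiv:2305.02635 (2023).

\bibitem{CFG} E.~J. Cand\`es and C.~Fernandez-Granda, \emph{Towards a mathematical theory of super-resolution}, Comm. Pure Appl. Math. \textbf{67} (2014), 906--956.

\bibitem{Davies} E.~B. Davies, \emph{Large deviations for heat kernels on graphs}, J. London Math. Soc. (2) \textbf{47} (1993), 65--72.

\bibitem{Duan} J.~Duan, C.~Soussen, D.~Brie, J.~Idier and Y.-P. Wang, \emph{A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell$-1 norm penalized least-square problem}, arXiv:1104.3792 (2011).

\bibitem{Folz} M.~Folz, \emph{Gaussian upper bounds for heat kernels of continuous time simple random walks}, Electron. J. Probab. \textbf{16} (2011), 1693--1722.

\bibitem{Jensen} A.~Jensen, \emph{Markoff chains as an aid in the study of Markoff processes}, Skand. Aktuarietidskr. \textbf{36} (1953), 87--91.

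\bibitem{May} J.~J. May, \emph{Geometric conditions for the recovery of sparse signals on graphs from measurements generated with heat kernels}, Ph.D. dissertation, University of Houston, 2023.

\bibitem{MRY} N.~Meinshausen, G.~Rocha and B.~Yu, \emph{Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig}, Ann. Statist. \textbf{35} (2007), 2373--2384.

\bibitem{Pena} R.~Pena, X.~Bresson and P.~Vandergheynst, \emph{Source localization on graphs via $\ell_1$ recovery and spectral graph theory}, arXiv:1603.07584 (2016).

\bibitem{SZH} G.~Song, H.~Zhang and F.~J. Hickernell, \emph{Reproducing kernel Banach spaces with the $\ell^1$ norm}, Appl. Comput. Harmon. Anal. \textbf{34} (2013), 96--116.

\bibitem{Tang} G.~Tang, B.~N. Bhaskar, P.~Shah and B.~Recht, \emph{Compressed sensing off the grid}, IEEE Trans. Inform. Theory \textbf{59} (2013), 7465--7490.

\bibitem{TT} R.~J. Tibshirani and J.~Taylor, \emph{The solution path of the generalized lasso}, Ann. Statist. \textbf{39} (2011), 1335--1371.

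\bibitem{Varah} J.~M. Varah, \emph{A lower bound for the smallest singular value of a matrix}, Linear Algebra Appl. \textbf{11} (1975), 3--5.

\end{thebibliography}

\end{document}
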